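# Subquadratic Combinatorial Optimization from Duels via Self-Generated Key-Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many interactive systems can only ask which of two options is better. Suppose the options are the feasible solutions of a combinatorial problem on $d$ elements with unknown real weights. The best known algorithm finds an optimal solution with $\tilde O(d^2)$ such duels, and it has been open whether a quadratic number is necessary. We show that it is not. For every set system and all real weights, our randomized algorithm, ConSieve, finds an exact optimum with high probability after $\tilde O(d^{29/15})$ duels. Its design resembles that of conversational dueling bandits, where questions about groups of arms, called key-terms, are interleaved with questions about single arms. Our model offers no key-terms, so ConSieve generates its own and questions them through representative arms. We also extend the bound to noisy duels.

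## 1 Introduction

Relative feedback is a basic way to elicit preferences. A user who cannot score a route, a schedule or a bundle can often still choose between two of them. In these applications the arms are the feasible solutions $\mathcal A\subseteq\{0,1\}^d$ of a combinatorial problem, and the utility is linear with unknown weights. The agent wants to find the best arm with few duels.

Cohen-Addad et al. [4] showed that $O(d\log^2 d\cdot\log|\mathcal A|)=\tilde O(d^2)$ duels always suffice. Their sieve repeatedly sorts $\tilde O(d)$ random arms and infers that half of the remaining arms are suboptimal. Counting the possible outputs gives a lower bound of only $\Omega(d)$. To our knowledge, no bound of the form $d^{2-c}$ with $c>0$ was known for arbitrary real weights.

Two examples show the difficulty. If $\mathcal A$ is the whole cube, the optimum carries $d$ bits and each bit costs one duel. If $\mathcal A$ consists of the $d$ unit vectors, the optimum carries $\log d$ bits, but finding it takes about $d$ duels. A quadratic lower bound would follow from chaining about $d$ searches of the second kind. Real weights can place these searches on $d$ separate scales, and the analysis of the sieve does not rule this out.

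We rule it out using a design that resembles that of ConDuel, the conversational dueling bandit of Yang et al. [17]. ConDuel asks for relative feedback on both arms and key-terms, explores the key-terms through a small spanner, and feeds all answers into one estimator. Our algorithm has analogous ingredients in a model where only arms can be compared. This raises two questions: which groups of arms should serve as key-terms, and how can they be questioned? We show that when arm-level duels become uninformative, the agent can either form key-terms of much smaller dimension or learn about the key-term that holds the optimum.

Our contributions are as follows.

- We prove that $\tilde O(d^{29/15})$ duels suffice for every $\mathcal A\subseteq\{0,1\}^d$ and all real weights. The quadratic bound is therefore not tight.
- We give a rule for generating key-terms that buys a large drop in dimension with little entropy. This limits how often expensive searches can occur.
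- We extend the result to noisy duels, with no dependence on the norm of the weights.

## 2 Related Work

**Optimization with comparisons.** The closest work is [4], which introduced the model. Besides the bound above, it gives $O(dB\log(dB))$ duels for integer weights of magnitude at most $B$, and efficient algorithms for special families. Later papers build on it for preference elicitation [21] and study comparison oracles for packing programs [3]. The sieve comes from the inference dimension of Kane, Lovett, Moran and Zhang [7]; see also [6]. Our Lemma 4 is a two-sided variant of their argument. Decision trees with arbitrary linear queries are a stronger model [9, 10]. There, general point location [5] again gives $\tilde O(d^2)$.

**Conversational bandits.** Zhang et al. [19] introduced key-terms, Wu et al. [16] generated them by clustering, and Wang et al. [15] combined the two levels of feedback in one model. Yang et al. [17] moved both levels to duels and explored with a barycentric spanner [2]. These works bound regret, and none of their bounds is used here.

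**Other tools.** We borrow dissociated sets from additive combinatorics [14], a bound on the number of scales due to Goemans [12], and Bárány's volume argument for counting faces of 0/1 polytopes [20]. We also use pivoting on tournaments [1], information accounting in the style of [13], and the minimax principle [18]. Lemma 5 resembles the peeling step of code sparsification [8].

## 3 Problem Formulation

The agent knows the arm set $\mathcal A\subseteq\{0,1\}^d$ but not the preference vector $\theta\in\mathbb R^d$. A *duel* between $x,x'\in\mathcal A$ returns the sign of $\theta^\top(x-x')$. The goal is to output a maximizer of $\theta^\top x$, and only duels are counted. Logarithms have base 2, and $\tilde O$ hides powers of $\log d$. We assume that $d$ exceeds a large absolute constant, since otherwise a tournament suffices.

**A finite parameter set.** Breaking ties lexicographically simulates a small perturbation of $\theta$, so we may assume that all utilities are distinct. Every resulting order is also induced by an integer vector with entries of magnitude at most $d!$. To see this, apply Cramer's rule to the feasible system $\theta^\top(x-x')\ge1$, taken over all $x$ preferred to $x'$. Let $\Theta$ contain one such vector for each order. For $\theta\in\Theta$, write $x^*$ for the best arm and define the *gap*
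$$g_\theta(x)=\theta^\top(x^*-x).$$
Positive gaps lie in $[1,d\cdot d!]$. We drop the subscript $\theta$ when it is clear.

**Spanners.** For $B\subseteq\{-1,0,1\}^d$, let $\langle B\rangle$ be the set of combinations of $B$ with coefficients in $\{-1,0,1\}$. Put $\sigma_\theta(B)=\sum_{b\in B}|\theta^\top b|$. Call $B$ *dissociated* if its subset sums are distinct. Adding a vector outside $\langle B\rangle$ preserves this property, so a maximal dissociated subset is a discrete analogue of a barycentric spanner.

Let $\psi(E)$ be the largest size of a dissociated subset of $E$. The *dimension* of a set of arms $S$ is $\Psi(S)=\psi(S-S)$.

**Scans.** Given a sequence of arms in $S$ and a dissociated *base* $B\subseteq S-S$, a *scan* sets $B_1=B_2=B$ and keeps the first arm. For each later arm $y$, let $z$ be the last kept arm. If $y-z\notin\langle B_s\rangle$ for some $s\in\{1,2\}$, the scan adds $y-z$ to the first such $B_s$ and keeps $y$.

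An arm $x$, in the sequence or not, is *anchored* at a kept arm $z$ if $x-z\in\langle B_1\rangle\cap\langle B_2\rangle$ just after $z$ is kept. An arm of the sequence that is not kept is thus anchored at the last kept arm before it.

**Lemma 1.** *There is an integer $D\ge d$ with $D=O(d\log d)$ such that the following hold.*

*(a) $\psi(E)\le D$ for all $E\subseteq\{-1,0,1\}^d$.*

*(b) If $|\theta^\top v|>D\max_{e\in E}|\theta^\top e|$ for some $\theta\in\mathbb R^d$, then $\psi(E\cup\{v\})>\psi(E)$.*

*(c) The positive values of $g_\theta$ meet at most $2D$ of the intervals $[2^j,2^{j+1})$.*

*(d) A scan keeps at most $2(\Psi(S)-|B|)+1$ arms. If $x$ is anchored at $z$, then*
$$|g_\theta(x)-g_\theta(z)|\le \tfrac12V_\theta(z)+\sigma_\theta(B),$$
*where $V_\theta(z)$ is the total variation of $g_\theta$ along the kept arms up to $z$.*

## 4 Conversational Sieving and Query Analysis

We design the algorithm for a known prior on $\Theta$ in §4.1 and remove the prior in §4.2. The parameters are
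$$u=\lceil d^{1/15}\rceil,\quad p=\frac ud,\quad m=\frac1u,\quad \omega=\frac1{u^6},\quad \Delta=\lceil40mD\rceil,$$
$$\varepsilon=D^{-3},\quad \eta=\frac{\varepsilon}{20},\quad \gamma=\frac1{100}.$$
We will use that $p/\omega^2=O(d^{-2/15})$.

### 4.1 ConSieve Algorithm

ConSieve maintains one posterior on $\theta$, updated by every duel. Probabilities, entropies $H$ and mutual informations $I$ refer to the current posterior. Let $\mu$ be the posterior law of $x^*$ and $X$ its support. "Mass" always means $\mu$-mass.

The algorithm also maintains three partitions $\mathcal K_1,\mathcal K_2,\mathcal Z$ of $\mathcal A$, whose classes are the *key-terms*. We write $\mathcal K(x)$ for the class of $x$ in a partition $\mathcal K$. There are three modules.

- **Arm selection** plays a single duel whenever one is informative.
- **Key-term generation** splits key-terms when this lowers their dimension at a small cost in entropy.
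- **Key-term conversation** duels representatives to learn which key-term contains $x^*$.

> **Algorithm 1: ConSieve**
>
> Start with three trivial partitions. Repeatedly apply the first rule that applies.
>
> 1. If some arm has mass at least $1/2$, output it and stop.
> 2. If some $G\subseteq X$ has $\mu(G)\ge1-4m$ and $\Psi(G)\le\Psi(X)-\Delta$, *bet* on $G$: condition the posterior on $x^*\in G$.
> 3. If some pair of arms is informative, duel it.
> 4. If $\mathcal Z$ is not $3m$-stable, refine it by Lemma 5.
> 5. If $\mathcal K_1$ or $\mathcal K_2$ has a block without a core, refine that partition by Lemma 6.
> 6. Hold the conversation given by Lemma 8.

The remaining terms are defined below.

#### 4.1.1 Parameter Estimation

The full order of the arms can carry $\Theta(d^2)$ bits. The gaps, up to a small relative error, carry far fewer.

**Lemma 2.** *Each $\theta\in\Theta$ can be assigned a profile $\hat g:\mathcal A\to\mathbb R_{\ge0}$ with $\hat g\le g_\theta\le(1+\eta)\hat g$, so that only $2^{O(d\log d)}$ different profiles occur.*

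Write $a\gg b$ if $(1+\eta)\hat g(a)<\hat g(b)$. In that case $a$ beats $b$. Also $x^*\gg b$ for every $b\ne x^*$, and
$$a\not\gg b\quad\Longrightarrow\quad g(b)\le(1+\eta)^2g(a).\tag{1}$$

#### 4.1.2 Arm Selection Module

A pair $(a,b)$ is *informative* if both $\Pr(a\gg b)\ge p$ and $\Pr(b\gg a)\ge p$. When no such pair exists, the gaps follow a known order with few exceptions.

**Lemma 3.** *A duel on an informative pair has mutual information at least $2p$ with $\hat g$.*

*If no pair is informative, then $X$ can be split into an ordered list of $d^{O(1)}$ buckets. Each bucket has mass below $p$, except that the first may be a single heavier arm. Moreover, each $\theta$ has a level function $c_\theta:X\to[1,\infty)$, constant on buckets and nondecreasing along the list, whose set of outliers*
$$O_\theta=\{x\in X:\ |g_\theta(x)-c_\theta(x)|>\varepsilon c_\theta(x)\}$$
*satisfies*
$$\mathbb E\big[\mu(O_\theta\mid A)\ \big|\ x^*\in A'\big]\le \frac{\tilde p}{\mu(A')},\qquad \tilde p=O(p\log d).\tag{2}$$
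*Here $A\subseteq X$ is any set of mass at least $p$, and $A'\subseteq X$ is any nonempty set that avoids the first bucket.*

When rules 1 and 3 do not apply, we group the last buckets into $L=m/\omega$ consecutive *slices* $F_1,\dots,F_L$, listed in order, each with mass in $[\omega,2\omega]$. Their union $F$ has mass in $[m,2m]$ and avoids the first bucket.

The partition $\mathcal K_1$ has one *block*, namely $F$, with weight $w=m$. The blocks of $\mathcal K_2$ are the slices, with weight $w=\omega$. For a block $A$, put $c_\theta(A)=\min_{x\in A}c_\theta(x)$.

#### 4.1.3 Key-Term Generation Module

For a family $\mathcal P$ of disjoint sets of arms, define
$$E(\mathcal P)=\bigcup_{S\in\mathcal P}(S-S),\qquad \operatorname{wid}_\theta(\mathcal P)=\max_{e\in E(\mathcal P)}|\theta^\top e|,$$
where an empty maximum is zero. Let $\mathcal P\setminus N$ be the family with the arms in $N$ deleted. Call $\mathcal P$ *$\beta$-stable* if
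$$\operatorname{wid}_\theta(\mathcal P)\le D\operatorname{wid}_\theta(\mathcal P\setminus N)\qquad\text{for all }\theta\in\mathbb R^d\text{ and all }N\text{ with }\mu(N)\le\beta.$$
The width of a stable family is controlled even when a few arms are outliers. A key-term of small width can be questioned through one representative, using the following sieve.

**Lemma 4.** *Let $B\subseteq X-X$ be dissociated, let $\nu$ be a distribution on $X$, and let $R\le d^{O(1)}$. An $R$-round sieve uses $\tilde O\big(R(\Psi(X)-|B|+1)\big)$ duels to assign anchors to arms and to sort the anchors. For every $\theta$, the expected $\nu$-probability of the arms left without an anchor is at most $2^{-R}$. If $x$ has anchor $z$, then*
$$|g(x)-g(z)|\le \tfrac12 g(z)+\sigma(B).\tag{3}$$

The first splitting rule restores stability.

**Lemma 5.** *Let $1/d\le\beta\le1/2$, and let $\mathcal P$ be a family of classes of a partition $\mathcal K$. If $\mathcal P$ is not $\beta$-stable, its sets can be split so that $\psi(E(\mathcal P))$ falls by at least one and $H(\mathcal K(x^*))$ rises by $O(\beta\log d)$.*

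The second rule makes the optimum's key-term stand out. An arm $x$ of a block $A$ is *promoted* if $g_\theta(x)<c_\theta(A)/3$. A *core* of $A$ is a set $C\subseteq A$ with $\mu(C\mid A)\ge1-\gamma$ such that every key-term $S$ of the corresponding partition satisfies
$$\Pr\big(S\cap C\text{ contains a promoted arm}\ \big|\ x^*\in A\big)\le\gamma^2w.\tag{4}$$

**Lemma 6.** *Let $\mathcal K\in\{\mathcal K_1,\mathcal K_2\}$ have a block of weight $w$ without a core. Then $\mathcal K$ can be refined so that $\mathbb E\,\Psi(\mathcal K(x^*))$ falls by some $t>0$, while $H(\mathcal K(x^*))$ rises by at most $\tilde O(p/w^2)\,t$.*

Dimensions never exceed $D$. Lemma 6 therefore keeps the total entropy of these key-terms polynomially below $d$.

#### 4.1.4 Key-Term Conversation Module

Suppose that every block $A$ of $\mathcal K\in\{\mathcal K_1,\mathcal K_2\}$ has a core $C_A$. A *conversation* is specified by a partition $\mathcal W$ refining $\mathcal K$, a base $B$, and a number of rounds $R\ge u$.

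For each block $A$ and each class of $\mathcal W$ that meets $C_A$, fix a representative in their intersection. Let $r(x)$ be the representative of $x\in C_A$. The conversation runs Lemma 4 on the law of $r(x)$, where $x$ is drawn from $\mu$ conditioned on $\bigcup_AC_A$. The base may be chosen by preliminary duels. The transcript $\tau$ includes those duels and all random choices.

Call the conversation *sharp* on the event that $x^*$ lies in a block $A$ and
$$\max_{x\in\mathcal W(x^*)}g_\theta(x)+\sigma_\theta(B)<c_\theta(A)/20.\tag{5}$$

**Lemma 7.** *If a conversation is sharp with probability at least $m/4$, then*
$$I(\tau;\mathcal K(x^*))\ge m/10\qquad\text{or}\qquad I(\tau;\mathcal W(x^*))\ge mR/20.$$

**Lemma 8.** *If rules 1–5 do not apply, the agent can hold one of the following.*

- *A long conversation, with $\tilde O(\omega d^2/m)$ duels and $I(\tau;\mathcal K_1(x^*))\ge m/10$.*
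- *A short conversation, with $\tilde O(d)$ duels and either $I(\tau;\mathcal K_2(x^*))\ge m/10$ or $I\big(\tau;(\mathcal K_2(x^*),\mathcal Z(x^*))\big)\ge1/20$.*

**Remark.** Two kinds of conversation are needed because a duel does not show how large a difference is. The long one covers the case where the level at the optimum's slice is comparable to the level at the start of $F$. The short one covers the case where it is much larger.

### 4.2 Query Upper Bound

**Theorem 1.** *For every $\mathcal A\subseteq\{0,1\}^d$ and $\delta\in(0,1/2)$, there is a randomized algorithm that makes*
$$\tilde O\big(d^{29/15}\log(1/\delta)\big)$$
*duels between arms of $\mathcal A$ and, for every $\theta\in\mathbb R^d$, outputs a maximizer of $\theta^\top x$ with probability at least $1-\delta$.*

This improves the worst-case bound of [4] by a factor of $d^{1/15}$, up to logarithms. It also separates optimization from ranking. There are $2^{\Omega(d^2)}$ threshold functions on the cube [11], so sorting the cube takes $\Omega(d^2)$ duels even with bounded error.

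## 5 Extension to Noisy Duels

Suppose that utilities are distinct and that the better arm wins each duel independently with probability at least $1/2+\rho$, for a known $\rho>0$. This holds in a generalized linear model with an increasing symmetric link $\phi$: if distinct utilities differ by at least $s$, take $\rho=\phi(s)-1/2$.

**Theorem 2.** *In this model the best arm can be found with probability $1-\delta$ using $\tilde O\big(d^{29/15}\rho^{-2}\log^2(1/\delta)\big)$ duels, whatever the norm of $\theta$.*

## 6 Conclusion

We showed that exact linear optimization over any set system needs polynomially fewer than $d^2$ comparisons between feasible solutions. The saving comes from conversations on key-terms that the agent generates itself.

Three questions remain. First, we have not determined the optimal exponent, which lies between $1$ and $29/15$. Second, ConSieve has bounded error, whereas the sieve of [4] never errs, and we do not obtain a subquadratic zero-error algorithm. Third, our bound concerns queries only. As with the general algorithm of [4], the computation is not polynomial.

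## A Proofs for Estimation and Arm Selection

**Proof of Lemma 1.**

(a) A dissociated set of size $k$ has $2^k$ distinct subset sums in $\{-k,\dots,k\}^d$. Hence $2^k\le(2k+1)^d$, which gives $k=O(d\log d)$.

(b) Let $B\subseteq E$ be dissociated of maximum size. Every $e\in\langle B\rangle$ has $|\theta^\top e|\le\sigma_\theta(B)<|\theta^\top v|$. So $v\notin\langle B\rangle$, and $B\cup\{v\}$ is dissociated.

(c) Choose one arm from each occupied interval with even $j$. Each chosen gap exceeds the sum of the smaller ones, so the vectors $x^*-x$ are dissociated. There are therefore at most $D$ of them. The same holds for odd $j$.

(d) Both $B_1$ and $B_2$ remain dissociated subsets of $S-S$, and every kept arm after the first enlarges one of them. This gives the count. Just after $z$ is kept,
$$\sigma_\theta(B_1)+\sigma_\theta(B_2)=V_\theta(z)+2\sigma_\theta(B).$$
If $x$ is anchored at $z$, then $|\theta^\top(x-z)|$ is at most each of the two terms on the left. ∎

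**Proof of Lemma 2.** Let $P=\operatorname{conv}\mathcal A$ have dimension $r$. For each nonempty proper face $Q$, fix an affine function $h_Q$ that is nonnegative on $P$, has maximum 1 on $P$, and vanishes on $P$ exactly at $Q$.

*Decomposition.* The zero set of $g_\theta$ in $P$ is a face $Q$. Subtract the largest multiple of $h_Q$ that leaves the function nonnegative on $P$. The zero set becomes a strictly larger face. Repeating gives $g_\theta=\sum_i\lambda_ih_{Q_i}$ on $P$, for a chain of at most $d$ faces, with $0\le\lambda_i\le d\cdot d!$. Extend the chain to a maximal one using zero coefficients.

*Rounding.* Replace $\lambda_i$ by zero if it is below $\eta/(4d)$. Otherwise round it down to a power of $1+\eta/4$. Call the resulting function $\hat g$. Then $\hat g\le g_\theta$. Since positive gaps are at least 1,
$$\hat g\ge \frac{1-\eta/4}{1+\eta/4}\,g_\theta\ge \frac{g_\theta}{1+\eta}.$$
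Each rounded coefficient takes one of $d^{O(1)}$ values.

*Counting chains.* Project $P$ injectively onto $r$ coordinates and triangulate it using its vertices. Each full simplex has volume at least $1/r!$ and lies in the unit cube, so there are at most $r!$ of them.

Given a maximal chain $Q_0\subset\dots\subset Q_r=P$, choose vertices $v_0,\dots,v_r$ successively so that $v_0,\dots,v_i$ is a simplex of the induced triangulation of $Q_i$. Then $Q_i=P\cap\operatorname{aff}(v_0,\dots,v_i)$, so the ordered simplex determines the chain. There are thus at most $r!\,(r+1)!$ maximal chains, and $2^{O(d\log d)}$ profiles. ∎

**Proof of Lemma 3.** Let $(a,b)$ be informative, and let $a$ win with probability $s$. The events $a\gg b$ and $b\gg a$ depend only on $\hat g$, and each determines the outcome. The mutual information is therefore at least $p\log\frac1s+p\log\frac1{1-s}\ge2p$.

Now suppose that no pair is informative. Orient each pair in $X$ so that $a\to b$ implies $\Pr(b\gg a)<p$. If an arm $x_0$ has mass at least $p$, then $\Pr(x_0\gg b)\ge p$ for all $b\ne x_0$. In that case $x_0\to b$, and $\mu(b)\le\Pr(b\gg x_0)<p$.

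*Buckets.* Every nonempty $S\subseteq X$ has a *pivot*: an arm whose in-neighbors and out-neighbors in $S$ each have relative mass at most $3/4$. Indeed, suppose the arms with relative out-mass above $3/4$ have relative mass $a>0$. Their average out-mass is at most $1-a/2$, so $a<1/2$. The same holds for in-mass, so some arm is in neither group.

Starting from $X$, place the in-neighbors of a pivot to its left and the out-neighbors to its right. Recurse on both sides to depth $h$. If $x_0$ exists, use it as the first pivot. The buckets are the individual pivots and the nonempty leaves. There are at most $2^{h+1}$ of them, and each leaf has mass at most $(3/4)^{h-1}$.

Call $x$ *misplaced* if it went left of a pivot $v$ with $v\gg x$, or right of a pivot $v$ with $x\gg v$. Each arm is misplaced with probability at most $hp$. Suppose neither $x$ nor $x'$ is misplaced, and $x$ lies in an earlier bucket. Applying (1) at the pivot that separates them gives
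$$g(x)\le(1+\eta)^4g(x')\le(1+\varepsilon/4)\,g(x').\tag{6}$$

*Levels.* Call a bucket *uneven* if it holds two arms $x,x'$ that are not misplaced and satisfy $g(x')>(1+\varepsilon)g(x)$. By (6), the smaller of these two gaps grows by a factor of more than $1+\varepsilon/2$ from each uneven bucket to the next. By Lemma 1(c), there are $O(D/\varepsilon)$ uneven buckets, and all are leaves. Choose $h=O(\log d)$ so that every leaf has mass below $p$ and the uneven buckets always have total mass at most $p^2$.

Call an arm *good* if it is not misplaced, not in an uneven bucket, and not $x^*$. Let $c_\theta(x)$ be the maximum of 1 and the gaps of all good arms in the bucket of $x$ or earlier. A good arm satisfies $g(x)\le c_\theta(x)\le(1+\varepsilon)g(x)$, so it is not an outlier. Arms in $A'$ have mass below $p$, and therefore
$$\mathbb E\big[\mu(O_\theta\cap A)\,\mathbf 1\{x^*\in A'\}\big]\le hp\,\mu(A)+p^2+\sum_{x\in A\cap A'}\mu(x)^2\le(h+2)\,p\,\mu(A).$$
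This proves (2) with $\tilde p=(h+2)p$. ∎

## B Proofs for the Key-Term Modules

We use one entropy bound several times. A variable with $d^{O(1)}$ possible values that is nonzero with probability at most $\beta$, where $\beta\ge d^{-O(1)}$, has entropy
$$O(\beta\log d).\tag{7}$$

**Proof of Lemma 4.** Put $n=\Psi(X)-|B|$. In each round, draw $4n+1$ independent arms from $\nu$ conditioned on having no anchor yet, stopping if that event has probability zero. Sort them from best to worst and scan them with base $B$. Give each newly anchored arm one of its anchors. At the end, sort all anchors together. This takes the stated number of duels.

Gaps increase along each scan, so $V_\theta(z)\le g(z)$. Lemma 1(d) then gives (3).

Fix a round and draw one more arm $x$ from the same distribution. Consider the scan of all $4n+2$ arms, with duplicates ordered at random. It keeps at most $2n+1$ of them, so by symmetry it skips $x$ with probability at least $1/2$. Deleting a skipped arm does not change the scan, so in that case the actual round anchors $x$. Each round therefore at least halves the expected probability of having no anchor. ∎

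**Proof of Lemma 5.** Let $\theta$ and $N$ violate stability, and put $W=\operatorname{wid}_\theta(\mathcal P)>0$. Split each $S\in\mathcal P$ into $S\setminus N$ and at most $D+1$ parts of $S\cap N$, each of $\theta$-width at most $W/(D+1)$.

The new family $\mathcal P'$ has width below $W/D$, and $E(\mathcal P')\subseteq E(\mathcal P)$. Lemma 1(b), applied to a widest vector of $E(\mathcal P)$, gives $\psi(E(\mathcal P'))<\psi(E(\mathcal P))$. The new class of $x^*$ is determined by its old class and an index that is zero outside $N$. Now apply (7). ∎

**Proof of Lemma 6.** Let $A$ be the block. Throughout this proof, preference vectors are drawn from the posterior conditioned on $x^*\in A$. For a key-term $S$ that meets $A$, write $\nu_S=\mu(\cdot\mid S\cap A)$. Put $q=4\tilde p/(\gamma w)$.

*Step 1: choosing the key-term.* Call $S$ *eligible* if
$$\mathbb E\,\nu_S(O_\theta)\le q\qquad\text{and}\qquad\mu(S\cap A)\ge\gamma w\,\mu(S)/4.$$
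By (2) with $A'=A$ and Markov's inequality, the first condition fails on at most a $\gamma/4$ fraction of the mass of $A$. The second also fails on at most a $\gamma/4$ fraction, because $\mu(A)\ge w$.

If every eligible $S$ had a subset of $S\cap A$ with $\nu_S$-probability at least $1-\gamma/2$ that satisfied (4), the union of these subsets would be a core. So there is an eligible $S$ with the following property, where $\nu=\nu_S$:

(∗) Every $C\subseteq S\cap A$ with $\nu(C)\ge1-\gamma/2$ contains a promoted arm with probability greater than $\gamma^2w$.

*Step 2: finding many promoted arms.* Let $b_0$ be the first bucket at which the cumulative $\nu$-probability reaches $\gamma/4$. Let the *head* be the part of $S\cap A$ in buckets up to and including $b_0$. Let the *tail* be the part in $b_0$ and later buckets. Their $\nu$-probabilities are at least $\gamma/4$ and $1-\gamma/4$, respectively.

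Draw $\theta_1,\dots,\theta_k$ independently, with $k=\lfloor\gamma/(32q)\rfloor$. Write $O_j=O_{\theta_j}$ and $O=\bigcup_jO_j$. Let $C_j$ be the tail with $\bigcup_{l\ne j}O_l$ removed. Let $J$ be the set of $j$ for which $C_j$ contains an arm $x_j$ that is promoted under $\theta_j$.

Fix $j$. By Markov's inequality, $\nu(\bigcup_{l\ne j}O_l)\le\gamma/16$ with probability at least $1/2$. Condition on any such values of the other vectors. Then $\nu(C_j)\ge1-\gamma/2$, so by (∗) we have $j\in J$ with probability greater than $\gamma^2w$. Also
$$\Pr\big(\nu(O_j)>\gamma/16\big)\le16q/\gamma\le\gamma^2w/2,$$
because $\tilde p/w^2=o(1)$. Hence
$$\Pr\big(j\in J\text{ and }\nu(O)\le\gamma/8\big)\ge\gamma^2w/4.$$
Summing over $j$, we can fix an outcome with
$$\nu(O)\le\gamma/8\qquad\text{and}\qquad|J|\ge k\gamma^2w/4=\Omega(w^2/\tilde p).$$
In particular $|J|\ge2$ for large $d$.

*Step 3: the drop in dimension.* Let $S'$ be the part of the head in one bucket, with $O$ removed, and suppose it is nonempty. Take a maximum dissociated set $B\subseteq S'-S'$. Scan the arms $x_j$, $j\in J$, in bucket order with base $B$. We claim that all are kept.

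Otherwise, let $x_j$ be the first arm skipped, and let $z$ be its predecessor, at which it is anchored. Work under $\theta_j$ and put $c=c_{\theta_j}(z)$. The earlier arms $x_l$ lie outside $O_j$, and their levels are nondecreasing and at most $c$. There are at most $2D+1$ of them, so $V(z)\le c+4\varepsilon Dc$.

The set $S'$ also avoids $O_j$ and lies in a single bucket no later than that of $z$. So $\sigma(B)\le2\varepsilon Dc$. Lemma 1(d) now gives
$$g(x_j)\ge(1-\varepsilon)c-\tfrac12c-4\varepsilon Dc\ \ge\ c/3\ \ge\ c_{\theta_j}(A)/3.$$
This contradicts the promotion of $x_j$, and the claim follows. The count in Lemma 1(d) then yields
$$\Psi(S')\le\Psi(S)-(|J|-1)/2.$$

*Step 4: the split.* Split all these sets $S'$ off from $S$. Their total mass $M$ satisfies
$$M\ge\gamma\,\mu(S\cap A)/8\ge d^{-O(1)}\mu(S).$$
By (7), applied inside $S$, the entropy rises by $O(M\log d)$. The expected dimension falls by at least $M(|J|-1)/2=\Omega(Mw^2/\tilde p)$. ∎

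**Proof of Lemma 7.** Let $U$ be the set of core arms whose representatives receive no anchor. By Lemma 4, $\mathbb E\,\mu(U)\le2^{-R}$.

For each block $A$, consider the key-terms of $\mathcal K$ that have an anchored representative in $C_A$. Rank them by the best anchor of such a representative, breaking ties in a fixed way. *Flag* the longest initial segment of this ranking with total mass at most $\gamma w$. There are $m/w$ blocks, so all flagged key-terms together have mass at most $\gamma m$. Both $U$ and the flags are determined by $\tau$.

Condition on $x^*\in A$. By the definition of a core and Markov's inequality, the following two statements hold except with probability $2\gamma$:

- $x^*\in C_A$;
- the key-terms with a promoted arm in $C_A$ have total mass at most $\gamma w$.

Assume both, and assume also that the conversation is sharp and $x^*\notin U$. Put $r=r(x^*)$ and $\sigma=\sigma_\theta(B)$. By (3), the anchor $z$ of $r$ has $g(z)\le2g(r)+2\sigma$. Every key-term ranked no later than $\mathcal K(x^*)$ has a representative $r'\in C_A$ whose anchor is at least as good as $z$. By (3) and (5),
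$$g(r')\le\tfrac32g(z)+\sigma\le3g(r)+4\sigma<c_\theta(A)/3.$$
All these key-terms therefore contain a promoted arm of $C_A$. Their total mass is at most $\gamma w$, so $\mathcal K(x^*)$ is flagged. Consequently
$$\Pr(\mathcal K(x^*)\text{ is flagged})+\Pr(x^*\in U)\ge m/4-4\gamma m\ge m/5.$$

If an event has probability $a$ under a joint law and at most $b$ under the product of its marginals, data processing shows that the mutual information is at least $a\log\frac a{eb}$. We apply this in two cases.

- Suppose the first probability is at least $m/10$. Taking $b=\gamma m$ gives $I(\tau;\mathcal K(x^*))\ge m/10$.
- Otherwise $\Pr(x^*\in U)\ge m/10$. Let $\iota$ be the index of the core containing $x^*$, or zero if there is none. The event $x^*\in U$ is determined by $\tau$ and $(\mathcal W(x^*),\iota)$, and $H(\iota)=O(m\log d)$ by (7). Since $R\ge u$,
$$I(\tau;\mathcal W(x^*))\ge\frac m{10}\log\frac{m2^R}{10e}-H(\iota)\ge\frac{mR}{20}.\qquad∎$$

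**Proof of Lemma 8.** Write $c_i=c_\theta(F_i)$, so that $c_\theta(F)=c_1$. By (2) with $A=X$ and $A'=F$,
$$\Pr\big(\mu(O_\theta)>\omega\mid x^*\in F\big)\le\tilde p/(m\omega)=o(1).$$
So one of the following events has probability at least $m/3$, and the agent can compute which from the posterior.

- $\mathcal E_1$: $\mu(O_\theta)\le\omega$, and $x^*\in F_i$ for some $i$ with $c_i\le160Dc_1$.
- $\mathcal E_2$: $\mu(O_\theta)\le\omega$, and $x^*\in F_i$ for some $i$ with $c_i>160Dc_1$.

*Case 1: $\Pr(\mathcal E_1)\ge m/3$.* We build a temporary partition $\mathcal T$. Its classes start as $\mathcal A\setminus F$ and the buckets of $F$. For $i=L,L-1,\dots,1$, apply Lemma 5 until the family $\mathcal P_i$ of classes inside $F_1\cup\dots\cup F_i$ is $3\omega$-stable. The classes inside $F_i$ are not changed afterwards.

Passing from $i$ to $i-1$ cannot increase $\psi(E(\mathcal P_i))$. So there are at most $D$ splits in total, and
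$$H(\mathcal T(x^*))=O(m\log d+D\omega\log d)=\tilde O(\omega d).$$

On $\mathcal E_1$, let $x^*\in F_i$ and take $N=F_i\cup O_\theta$, which has mass at most $3\omega$. Two arms in one set of $\mathcal P_i\setminus N$ are non-outliers in a common bucket before $F_i$. Their gaps differ by at most $2\varepsilon c_i$. Stability of $\mathcal P_i$ gives
$$\max_{x\in\mathcal T(x^*)}g(x)\le2\varepsilon Dc_i\le320\,\varepsilon D^2c_1<c_1/20.$$

Hold a conversation for $\mathcal K_1$ with $\mathcal W$ the common refinement of $\mathcal K_1$ and $\mathcal T$, with $B=\emptyset$, and with
$$R=\lceil20H(\mathcal T(x^*))/m\rceil+u.$$
It is sharp on $\mathcal E_1$ and costs $\tilde O(RD)=\tilde O(\omega d^2/m)$ duels. The first alternative of Lemma 7 is the required bound. The second alternative gives
$$I(\tau;\mathcal K_1(x^*))\ge mR/20-H(\mathcal T(x^*))\ge1/20\ge m/10.$$

*Case 2: $\Pr(\mathcal E_2)\ge m/3$.* We first find a large base. Run Lemma 4 on $\mu$ with an empty base and $\lceil3\log d\rceil$ rounds. For every $\theta$, with probability $1-o(1)$ the arms without an anchor have mass at most $m$.

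Order the anchored arms from best anchor to worst. Let $G$ be the shortest initial segment with mass at least $1-4m$, or let $G=X$ if there is none. Take $B$ to be a maximum dissociated subset of $G-G$. Rule 2 does not apply, so $\Psi(X)-|B|<\Delta$.

Suppose that $\mathcal E_2$ holds and that the mass without an anchor is at most $m$. The set $N=F\cup O_\theta\cup(\mathcal A\setminus X)$ has mass at most $3m$, and every arm outside it has gap at most $2c_1$. This has two consequences.

- Since $\mathcal Z$ is $3m$-stable, every arm of $\mathcal Z(x^*)$ has gap at most $2Dc_1$.
- By (3), arms of total mass at least $1-4m$ have anchors with gap at most $4c_1$. All arms of $G$ then have such anchors, so their gaps are at most $6c_1$. Hence $\sigma(B)\le6Dc_1$.

Hold a conversation for $\mathcal K_2$ with this base, with $\mathcal W$ the common refinement of $\mathcal K_2$ and $\mathcal Z$, and with $R=u$. On the event above, the left side of (5) is at most $8Dc_1<c_i/20$. So the conversation is sharp with probability at least $m/4$. The total cost is $\tilde O(D+u\Delta)=\tilde O(d)$. Lemma 7 gives the claim, since $mR=1$. ∎

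## C Proofs of the Query Bounds

**Proof of Theorem 1.** Fix a prior on $\Theta$. For the analysis, let a referee announce after each bet whether $x^*\in G$, and end the run in failure if it is not. The algorithm's posterior is then the true conditional law at every step.

*Bets.* The dimension $\Psi(X)$ never increases. Each bet requires $\Psi(X)\ge\Delta$, and a won bet lowers it by at least $\Delta$. So there are at most $D/\Delta$ bets. The probability of losing one is at most $4mD/\Delta\le1/10$.

*Information budgets.* An observation lowers the expected posterior entropy of a variable by their mutual information. The expected total information collected about a variable is therefore at most its initial entropy plus the expected entropy added by refinements. This gives four bounds.

- For $\hat g$ the total is $\tilde O(d)$, by Lemma 2.
- For $\mathcal K_1(x^*)$ it is $\tilde O(pd/m^2)=\tilde O(u^3)$. Indeed, the initial entropy is zero, and $\Psi(\mathcal K_1(x^*))$ falls by at most $D$ along any run. Its conditional expected drops thus sum to at most $D$ in expectation, and Lemma 6 applies.
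- For $\mathcal K_2(x^*)$ it is $\tilde O(pd/\omega^2)=\tilde O(u^{13})$, by the same argument.
- For the pair $(\mathcal K_2(x^*),\mathcal Z(x^*))$ it is $\tilde O(u^{13}+md)$. Refining one partition raises the joint entropy by no more than it raises its own entropy. By Lemma 5, $\mathcal Z$ is refined at most $D$ times, at a cost of $O(m\log d)$ each.

*Duels.* Dividing these budgets by the gains in Lemmas 3 and 8 bounds the expected number of steps of each kind.

| Step | Expected number | Duels per step |
|---|---|---|
| Informative duel | $\tilde O(d/p)=\tilde O(d^2/u)$ | $1$ |
| Long conversation | $\tilde O(u^3/m)=\tilde O(u^4)$ | $\tilde O(d^2/u^5)$ |
| Short conversation | $\tilde O(u^{13}/m+md)=\tilde O(u^{14}+d/u)$ | $\tilde O(d)$ |

The expected number of duels is therefore at most some
$$Q=\tilde O(d^2/u+du^{14})=\tilde O(d^{29/15}),$$
which does not depend on the prior. Rules 2, 4 and 5 can be applied only finitely often, so the run ends almost surely. It ends by rule 1 with probability at least $0.9$, and the output is then correct with conditional probability at least $1/2$. If we cut the run off after $20Q$ duels, it still succeeds with probability at least $0.45-0.05=0.4$.

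*Removing the referee.* The actual algorithm treats every bet as won. It outputs an arbitrary arm if it reaches the cutoff or sees an answer of posterior probability zero. It agrees with the refereed run whenever all bets are won, so it also succeeds with probability at least $0.4$.

*Removing the prior.* Both $\Theta$ and the set of deterministic strategies with at most $20Q$ duels are finite. By the minimax theorem, one distribution over these strategies succeeds with probability at least $0.4$ for every $\theta\in\Theta$. By the reduction in Section 3, it does so for every $\theta\in\mathbb R^d$. Run it $O(\log(1/\delta))$ times independently, and return the winner of a tournament among the outputs. ∎

**Proof of Theorem 2.** Run the algorithm of Theorem 1 with error $\delta/2$, and let $n$ be its bound on the number of duels. Replace each duel by the majority of $O(\rho^{-2}\log(n/\delta))$ repetitions. By Hoeffding's inequality and a union bound, all majorities are correct with probability at least $1-\delta/2$. ∎
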